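# A Converse to the Variational Formula for Infinity-Rényi Divergence with Applications to Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurri, Kosut and Sankar wrote the Rényi divergence of order infinity as $\sup_W[F(PW)-F(QW)]$, where $W$ ranges over channels and $F$ is the logarithm of a maximal expected guessing gain. We determine what this formula can yield when $F$ is an arbitrary real function of a probability vector and $P,Q$ have a common finite support. Either the supremum is infinite whenever $P\ne Q$, or its growth rate on i.i.d. pairs is a nondecreasing, convex, positively homogeneous function of $D_\infty(P\|Q)$ and $D_\infty(Q\|P)$. Every such function occurs. The rate follows from single-shot lower and upper bounds, the latter with an error that is sublinear in the two divergences and independent of the alphabet. The main term of each bound is attained on all pairs by an explicit $F$. For joint distributions of full support, we also find the i.i.d. rates of the opportunistic and realizable leakages defined by $F$.

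## I. Introduction

The Rényi divergences $D_\alpha$ [1] compare two distributions through the moments of their likelihood ratio. The endpoint $D_\infty(P\|Q)=\log\max_x P(x)/Q(x)$ records only the largest value of that ratio, however rarely it occurs. See [2] for a survey.

Variational formulas for finite orders have been built from relative entropies [3], [4] and from exponential moments [5]. Kurri, Kosut and Sankar [6], [7] gave one of a different kind for order $\infty$. It has the form

$$D_F(P\|Q)=\sup_W\,[F(PW)-F(QW)],\tag{1}$$

where $PW$ is the output law of the channel $W$ on input $P$. They took $F(p)=\log\sup_{\hat p}\sum_u p(u)g(\hat p(u))$. They showed that $D_F=D_\infty$ for every bounded nonzero gain $g\ge0$ that is continuous at $0$ with $g(0)=0$.

This paper asks how far (1) can be taken by changing $F$. We assume no convexity, symmetry or continuity of $F$, and no relation between its values on different alphabets. We consider distributions with a common finite support. Unless $D_F$ is infinite whenever $P\neq Q$, we prove that

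$$\lim_{n\to\infty}\frac1nD_F(P^n\|Q^n)=N\big(D_\infty(P\|Q),D_\infty(Q\|P)\big)\tag{2}$$

for a nondecreasing, convex, positively homogeneous $N$, and that every such $N$ occurs. At the level of rates, order $\infty$ is therefore forced by the form of (1) alone. For pairs that are not products, we find the least and greatest values of $D_F$ compatible with $N$, the greatest up to a sublinear error (Theorems 1 and 2). The bounds apply to every finite divergence satisfying data processing and the triangle inequality.

The closest earlier classification is due to Mu *et al.* [8, Theorem 2]. They show that a divergence which satisfies data processing, is finite on pairs with bounded log-likelihood ratio, and is additive on all products is an integral of Rényi divergences. That theorem does not cover (1), since even the limit (2) need not be additive; $N=\max$ is an example. Kohlberg and Pratt [9] characterize Hilbert's metric, but require contraction under all positive linear maps rather than only under channels. Chentsov's theorem [10] concerns infinitesimal metrics. Regula [11] recently used the triangle inequality to single out the trace distance among quantum extensions of total variation.

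We also apply the result to information leakage. The opportunistic and realizable leakages of Issa *et al.* [12] were extended to general gains in [6], [7]. Theorem 3 gives their i.i.d. rates for every $F$ covered by (2), when the joint distribution has full support.

## II. A Converse to the Variational Characterization

Alphabets are finite and logarithms are natural. A *pair* $(P,Q)$ always means two distributions with the same support, and we write

$$a=D_\infty(P\|Q),\qquad b=D_\infty(Q\|P).$$

Both are finite, and both are positive when $P\ne Q$.

**Definition 1 (Proper functional).** A *functional* $F$ is any real function on probability vectors of finite length. Define $D_F$ by (1), with $W$ ranging over all channels with finite output alphabet. Call $F$ *proper* if $D_F(P\|Q)<\infty$ for at least one pair with $P\ne Q$.

**Definition 2 (Gauge).** A *gauge* is a continuous function $N:[0,\infty)^2\to[0,\infty)$ that is convex, positively homogeneous of degree one, and nondecreasing in each argument.

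Every gauge has the representations

$$N(a,b)=\int_{[0,1]}\max\{\lambda a,(1-\lambda)b\}\,d\nu(\lambda)=\max_{(c,c')\in K_N}(ca+c'b).\tag{3}$$

Here $\nu$ is a unique finite measure, of mass $|\nu|=N(1,0)+N(0,1)$. The compact set $K_N$ consists of all $(c,c')\ge0$ with $cu+c'v\le N(u,v)$ for all $u,v\ge0$. The first formula is the Pickands representation [13]. Appendix A recalls the proof.

**Definition 3 (Error region).** For a pair $(P,Q)$, let

$$\sigma_{P,Q}(s,t)=\sum_x\min\{e^sQ(x),e^tP(x)\}=\min_S\,[e^sQ(S)+e^tP(S^c)],$$

$$\mathcal E(P,Q)=\{(s,t)\in[0,a]\times[0,b]:\sigma_{P,Q}(s,t)\le1\}.$$

For $\lambda\in[0,1]$ and a gauge $N$, put

$$h_\lambda(P\|Q)=\max_{(s,t)\in\mathcal E(P,Q)}[\lambda s+(1-\lambda)t],\qquad L_N(P\|Q)=\int h_\lambda(P\|Q)\,d\nu(\lambda).$$

The region records, on a logarithmic scale, the two error probabilities that a test between $P$ and $Q$ can achieve. It contains $(a,0)$ and $(0,b)$, so

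$$N(a,b)\le L_N(P\|Q)\le N(a,0)+N(0,b)\le2N(a,b).\tag{4}$$

**Theorem 1 (Bounds for an arbitrary functional).** For every proper $F$ there is a unique gauge $N$ with the following property. For each $\eta>0$ there is a finite $C$, depending only on $F$ and $\eta$, such that every pair on every finite alphabet satisfies

$$N(a,b)\le D_F(P\|Q)\le L_N(P\|Q)+\eta(a+b)+C.\tag{5}$$

We call $N$ the *gauge of $F$*. The proof is in Section IV-A.

**Remark 1.** The proof uses only that $D_F$ is nonnegative, vanishes when $P=Q$, and satisfies data processing and the triangle inequality. Theorem 1 and Corollary 1 below hold for any divergence on pairs that has these properties and is finite on one pair with $P\ne Q$. Appendix C deduces the analogue of (2) for quantum states.

Neither main term in (5) can be improved. Let $H$ denote Shannon entropy, let $H_\infty(p)=-\log\max_up(u)$, and let $\mathrm{unif}(p)$ be the uniform distribution on the support of $p$.

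**Theorem 2 (Both bounds are attained).** For any gauge $N$, the permutation-invariant functionals

$$F^-(p)=-N\big(H_\infty(p),\log(1+H(p))\big),\qquad F^+(p)=L_N(p\,\|\,\mathrm{unif}(p))$$

have gauge $N$, and for every pair

$$D_{F^-}(P\|Q)=N(a,b),\qquad D_{F^+}(P\|Q)=L_N(P\|Q).$$

The functional $F^-$ combines two guessing problems from [6]: $e^{-H_\infty}$ and $-H$ are the maximal expected gains for $g(t)=t$ and $g(t)=\log t$. The gauges $\max\{a,b\}$ and $a+b$ thus give guessing formulas for Thompson's and Hilbert's metrics.

**Remark 2.** If $N$ is linear, the two main terms in (5) coincide by (4). In general their ratio can approach $2$. Take $N=\max$, so that $\nu=2\delta_{1/2}$, and let $P=(1-\epsilon,\epsilon)$ and $Q=(\epsilon,1-\epsilon)$ with $\epsilon<1/2$. Then $N(a,b)=\log\frac{1-\epsilon}{\epsilon}$. The point $s=t=\log\frac1{2\epsilon}$ lies in $\mathcal E(P,Q)$, so $L_N(P\|Q)\ge2\log\frac1{2\epsilon}$.

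For products the gap disappears.

**Corollary 1.** Let $F$ be proper with gauge $N$. Let $(P_i,Q_i)$ be pairs whose order-$\infty$ divergences satisfy $a_i+b_i\le M$. Then

$$D_F\Big(\prod_{i=1}^nP_i\,\Big\|\,\prod_{i=1}^nQ_i\Big)=N\Big(\sum_{i=1}^na_i,\sum_{i=1}^nb_i\Big)+o(n),$$

uniformly over such pairs for fixed $F$ and $M$. In particular, (2) holds.

**Corollary 2.** Let $\mathbb D$ be a real function on pairs with $\mathbb D(P^2\|Q^2)=2\,\mathbb D(P\|Q)$. Then $\mathbb D=D_F$ for some functional $F$ if and only if $\mathbb D(P\|Q)=N(a,b)$ for some gauge $N$.

For example, none of $D_2$, $D_\infty+D_2$ and $\max\{D_\infty,2D_2\}$ is a function of $(a,b)$. So none has a formula of type (1), even as an i.i.d. rate.

The next proposition, proved in Appendix B, marks two limits of the converse. The error in (5) can be of any concave sublinear order, and finite orders appear once (1) may use two different functionals. Part (b) restates a known embedding [14] and is included for contrast.

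**Proposition 1.**

(a) Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(z)=o(z)$ as $z\to\infty$. Then $F=-\omega(H_\infty)$ has gauge $0$. Yet $D_F(P\|Q)\ge\omega(a+b)-\omega(\log2)$ for some pairs with arbitrarily large $a+b$.

(b) For $1<\alpha<\infty$ and every pair, $D_\alpha(P\|Q)=\sup_W[H_\infty(QW)-H_\alpha(PW)]$, where $H_\alpha$ is Rényi entropy.

## III. Applications to Information Leakage Measures

**Definition 4 (Opportunistic and realizable $F$-leakage).** For a joint distribution $P_{XY}$ of full support, let

$$\tilde{\mathcal L}_F(X\to Y)=\log\sum_yP_Y(y)\sup_{U:U-X-Y}e^{F(P_{U|Y=y})-F(P_U)},$$

$$\mathcal L^{\rm r}_F(X\to Y)=\sup_{U:U-X-Y}\max_y\,[F(P_{U|Y=y})-F(P_U)].$$

For $F(p)=\log\|p\|_\alpha$ with $\alpha>1$, these are the two leakages of [6] multiplied by $(\alpha-1)/\alpha$. Write

$$a_y=D_\infty(P_{X|Y=y}\|P_X),\qquad b_y=D_\infty(P_X\|P_{X|Y=y}).$$

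These are the pointwise maximal leakage [15] and the pointwise maximal cost [16] of the outcome $y$.

**Theorem 3 (Leakage rates).** Let $F$ be proper with gauge $N$, and let $(X^n,Y^n)$ be i.i.d. from a distribution $P_{XY}$ of full support. Then

$$\lim_{n\to\infty}\frac1n\tilde{\mathcal L}_F(X^n\to Y^n)=\max_{(c,c')\in K_N}\log\sum_yP_Y(y)\,e^{ca_y+c'b_y},\tag{6}$$

$$\lim_{n\to\infty}\frac1n\mathcal L_F^{\rm r}(X^n\to Y^n)=\max_yN(a_y,b_y).\tag{7}$$

When $N(a,b)=a$, the right sides are the Sibson information $I_\infty^{\rm S}(X;Y)$ and $D_\infty(P_{XY}\|P_X\times P_Y)$, as in [6, Theorems 2 and 3]. By Theorem 2, formulas (6) and (7) list exactly the rates that proper functionals produce.

## IV. Proofs

### A. Proof of Theorem 1

Write $d=D_F$. A constant channel shows $d\ge0$, and clearly $d(P\|P)=0$. Directly from (1),

$$d(PW\|QW)\le d(P\|Q),\qquad d(P\|R)\le d(P\|Q)+d(Q\|R).\tag{8}$$

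Appending an independent letter is a channel. Passing through $Q\times P'$ therefore gives

$$d(P\times P'\|Q\times Q')\le d(P\|Q)+d(P'\|Q').\tag{9}$$

We call $(PW,QW)$ an *image* of $(P,Q)$. We define $N$ from pairs that differ only on rare events. For the upper bound, we join $Q$ to $P$ by steps that are images of such pairs.

*1) The gauge and the lower bound.* For $u,v>0$, let $\kappa(u,v)=1+\frac1{e^u-1}+\frac1{e^v-1}$. For $0<\delta\le1/\kappa(u,v)$, define

$$P^{u,v}_\delta=\Big(\frac{\delta e^u}{e^u-1},\frac{\delta}{e^v-1},1-\delta\kappa\Big),\qquad Q^{u,v}_\delta=\Big(\frac{\delta}{e^u-1},\frac{\delta e^v}{e^v-1},1-\delta\kappa\Big).$$

This pair has order-$\infty$ divergences $(u,v)$ and total variation distance $\delta$. It is the extremal pair in Binette's reverse Pinsker inequality [17]. Put $\Phi(u,v,\delta)=d(P_\delta^{u,v}\|Q_\delta^{u,v})$.

**Lemma 1.**

(a) If $a\le u$, $b\le v$ and $\mathrm{TV}(P,Q)\le\delta\le1/\kappa(u,v)$, then $d(P\|Q)\le\Phi(u,v,\delta)$.

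(b) If $P\ne Q$, then $d(P\|Q)\ge\Phi(a,b,\delta)$ for all sufficiently small $\delta$.

*Proof.* (a) Assume $P\ne Q$. Moving a common fraction of the first two letters to the third is a channel that lowers $\delta$. So we may take $\delta=\mathrm{TV}(P,Q)$. Let $\mu^+=(P-Q)^+$ and $\mu^-=(Q-P)^+$, each of mass $\delta$, and set

$$\mu^0=\min\{P,Q\}-\frac{\mu^+}{e^u-1}-\frac{\mu^-}{e^v-1}.$$

The bounds on $a$ and $b$ give $\mu^0\ge0$. Moreover,

$$P=\frac{e^u\mu^+}{e^u-1}+\frac{\mu^-}{e^v-1}+\mu^0,\qquad Q=\frac{\mu^+}{e^u-1}+\frac{e^v\mu^-}{e^v-1}+\mu^0.$$

Hence $(P,Q)$ is the image of $(P_\delta^{u,v},Q_\delta^{u,v})$ under the channel with rows proportional to $\mu^+,\mu^-,\mu^0$. If $\mu^0=0$, the third row is arbitrary.

(b) Choose $x^+,x^-$ in the support with $P(x^+)=e^aQ(x^+)$ and $Q(x^-)=e^bP(x^-)$. Send $x^+$ to letter 1 with probability $\delta/((e^a-1)Q(x^+))$. Send $x^-$ to letter 2 with probability $\delta/((e^b-1)P(x^-))$. Send all remaining mass to letter 3. The image is $(P^{a,b}_\delta,Q^{a,b}_\delta)$. ∎

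By Lemma 1(a), $\Phi$ is nondecreasing in $\delta$, and

$$\varphi(u,v)=\lim_{\delta\downarrow0}\Phi(u,v,\delta)$$

is nondecreasing in $u$ and $v$. By Lemma 1(b),

$$\varphi(a,b)\le d(P\|Q)\qquad(P\neq Q).\tag{10}$$

Apply (10) and (9) to a product of two three-letter pairs, and let $\delta\downarrow0$. Since $D_\infty$ is additive, this gives

$$\varphi(u+u',v+v')\le\varphi(u,v)+\varphi(u',v').$$

Properness and (10) make $\varphi$ finite at one point of $(0,\infty)^2$. By monotonicity and subadditivity it is finite everywhere. Fekete's lemma now defines

$$N(u,v)=\lim_{\ell\to\infty}\frac{\varphi(\ell u,\ell v)}{\ell}=\inf_{\ell>0}\frac{\varphi(\ell u,\ell v)}{\ell}.\tag{11}$$

This function is nondecreasing, homogeneous and subadditive. It is Lipschitz because $N(u+\epsilon,v+\epsilon)\le N(u,v)+\epsilon N(1,1)$, so it extends to a gauge on $[0,\infty)^2$. Since $N\le\varphi$, (10) proves the lower bound in (5). Both bounds in (5) are trivial for $P=Q$.

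*2) The cost of a chain.* Call the passage from a distribution $T$ to a distribution $T'$ a *$(u,v)$-step* if $e^{-v}T\le T'\le e^uT$. One step may cost much more than $\varphi(u,v)$. The next lemma shows that a long run of steps costs at most about $\varphi(u,v)$ per step. Its averaging device is related to the catalyst of Duan *et al.* [18].

**Lemma 2.** If $T_0,\dots,T_n$ is a chain of $(u,v)$-steps and $w\ge\kappa(u,v)$ is an integer, then

$$d(T_n\|T_0)\le(n+w-1)\,\Phi(u,v,1/w).$$

*Proof.* Set $T_k=T_0$ for $k<0$ and $T_k=T_n$ for $k>n$. Let $\bar T_k=\frac1w\sum_{j=0}^{w-1}T_{k-j}$. Then $\bar T_0=T_0$ and $\bar T_{n+w-1}=T_n$. Averaging the step inequalities shows that each passage from $\bar T_{k-1}$ to $\bar T_k$ is a $(u,v)$-step. Its total variation is at most $1/w$, because

$$\bar T_k-\bar T_{k-1}=(T_k-T_{k-w})/w.$$

Apply Lemma 1(a) to each step and sum using (8). ∎

*3) Existence of a chain.* For step sizes $(u_1,v_1),\dots,(u_n,v_n)$, define the *corners*

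$$(s_k,t_k)=\Big(\sum_{i\le k}u_i,\ \sum_{i>k}v_i\Big),\qquad0\le k\le n.$$

**Lemma 3.** Suppose that all $u_i,v_i\ge\log2$, and that each point of $\mathcal E(P,Q)$ is coordinatewise at most some corner. Then there is a chain from $Q$ to $P$ whose $i$th step is a $(u_i,v_i)$-step.

*Proof.* We use Blackwell's theorem for two hypotheses [19]. It says that $(P,Q)$ is an image of $(P',Q')$ if, for every $[0,1]$-valued test $f$, some such test $f'$ has $\mathbb E_{Q'}f'=\mathbb E_Qf$ and $\mathbb E_{P'}f'\ge\mathbb E_Pf$. We build $(P',Q')$ by composing power curves, as in the treatment of group privacy in [20].

On $[0,1]$, define

$$\psi_i(q)=\min\{e^{u_i}q,\ 1-e^{-v_i}(1-q)\},\qquad\Psi_k=\psi_k\circ\dots\circ\psi_1,$$

with $\Psi_0$ the identity. These are concave, increasing, piecewise affine bijections of $[0,1]$. Since $u_i,v_i\ge\log2$,

$$\psi_i(q)\ge\min\{e^{u_i}q,\tfrac12\}\ \text{ for all }q,\qquad1-\psi_i(q)=e^{-v_i}(1-q)\ \text{ for }q\ge\tfrac12.\tag{12}$$

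By induction, $\Psi_k(q)\ge\min\{e^{s_k}q,\frac12\}$. The hypothesis at $(a,0)$ and $(0,b)$ gives $s_n\ge a$ and $t_0\ge b$.

We claim that $P(S)\le\Psi_n(Q(S))$ for every set $S$. Put $q=Q(S)$ and $r=P(S^c)$. We may assume $q,r\in(0,1)$.

- If $r>\frac12$, then $P(S)\le\min\{e^aq,\frac12\}\le\Psi_n(q)$.
- If $q>\frac12$, then $1-\Psi_n(q)=e^{-t_0}(1-q)\le e^{-b}Q(S^c)\le r$.
- If $q,r\le\frac12$, put $s=\log\frac1{2q}$ and $t=\log\frac1{2r}$. Then $\sigma_{P,Q}(s,t)\le e^sq+e^tr=1$. Also $e^aq\ge P(S)\ge\frac12$ gives $s\le a$, and likewise $t\le b$. So $(s,t)\in\mathcal E(P,Q)$, and some corner has $s_k\ge s$ and $t_k\ge t$. Then $\Psi_k(q)\ge\frac12$, and (12) gives $1-\Psi_n(q)\le e^{-t_k}/2\le r$.

This proves the claim. Every test is a mixture of indicators and $\Psi_n$ is concave, so $\mathbb E_Pf\le\Psi_n(\mathbb E_Qf)$ for all tests $f$.

Partition $[0,1]$ into finitely many intervals $I$ on which every $\Psi_k$ is affine. Let $T_k(I)$ be the length of $\Psi_k(I)$. The slopes of $\psi_k$ lie in $[e^{-v_k},e^{u_k}]$, so $T_0,\dots,T_n$ has the required steps. The test $f'(I)=|I\cap[0,q]|/|I|$ has mean $q$ under $T_0$ and mean $\Psi_n(q)$ under $T_n$. Blackwell's theorem gives a channel $W$ with $T_0W=Q$ and $T_nW=P$. Channels preserve the step inequalities, so $(T_kW)_k$ is the desired chain. ∎

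*4) The upper bound.* Fix an integer $m\ge1$. For $0\le j\le m$, let $\lambda_j=j/m$ and

$$(u^{(j)},v^{(j)})=\ell\,\big(1-\lambda_j+\tfrac1m,\ \lambda_j+\tfrac1m\big).$$

By (11), choose $\ell\ge m\log2$ so that $\varphi(u^{(j)},v^{(j)})<N(u^{(j)},v^{(j)})+\ell/m$ for all $j$. Since $N(1,1)\le|\nu|$, a sufficiently large integer $w\ge\max_j\kappa(u^{(j)},v^{(j)})$ satisfies

$$\Phi_j:=\Phi(u^{(j)},v^{(j)},1/w)\le\ell\Big[N(1-\lambda_j,\lambda_j)+\frac{|\nu|+1}m\Big]\quad\text{for all }j.\tag{13}$$

These choices depend only on $F$ and $m$.

Now fix a pair with $P\ne Q$, and abbreviate $h_\lambda=h_\lambda(P\|Q)$. Consider the polygon

$$\Pi=\{(s,t)\ge0:\ \lambda_js+(1-\lambda_j)t\le h_{\lambda_j}\text{ for }0\le j\le m\}.$$

Since $h_0=b$ and $h_1=a$, we have $\mathcal E(P,Q)\subseteq\Pi\subseteq[0,a]\times[0,b]$. The upper boundary of $\Pi$ runs from $(0,b)$ to $(a,0)$ along edge vectors $c_j(1-\lambda_j,-\lambda_j)$, in the order $j=0,\dots,m$. Here $c_j\ge0$ and $\sum_jc_j=a+b$.

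Given $\lambda$, evaluate $\lambda s+(1-\lambda)t$ at the vertex reached after the edges with $\lambda_j\le\lambda$. The value is the left side of

$$\sum_jc_j\max\{\lambda(1-\lambda_j),(1-\lambda)\lambda_j\}\le h_\lambda+\frac{a+b}m.$$

To obtain the inequality, replace $\lambda$ by the nearest $\lambda_j$ and use the definition of $\Pi$. The replacement changes the value at the vertex, and also $h_\lambda$, by at most $(a+b)/(2m)$ each. Integrating against $\nu$ gives

$$\sum_jc_jN(1-\lambda_j,\lambda_j)\le L_N(P\|Q)+\frac{|\nu|(a+b)}m.\tag{14}$$

Take $n_j=\lceil c_j/\ell\rceil+1$ steps of size $(u^{(j)},v^{(j)})$, in the order $j=0,\dots,m$. We check the hypothesis of Lemma 3. Each point of $\Pi$ is coordinatewise at most a boundary point

$$\Big(\sum_{i<j}c_i(1-\lambda_i)+\tau(1-\lambda_j),\ \ (c_j-\tau)\lambda_j+\sum_{i>j}c_i\lambda_i\Big),\qquad0\le\tau\le c_j.$$

Consider the corner after all steps of types $i<j$ and $k=\lceil\tau/\ell\rceil$ steps of type $j$. It dominates this point, because $n_i\ell\ge c_i$, $k\ell\ge\tau$ and $(n_j-k)\ell\ge c_j-\tau$.

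Lemma 3 therefore provides a chain from $Q$ to $P$. Apply Lemma 2 to each of its $m+1$ runs, and then use (13) and (14):

$$d(P\|Q)\le\sum_j\Big(\frac{c_j}\ell+w+1\Big)\Phi_j\le L_N(P\|Q)+\frac{2|\nu|+1}m(a+b)+(w+1)\sum_j\Phi_j.$$

Taking $m\ge(2|\nu|+1)/\eta$ proves the upper bound.

For uniqueness, Section IV-C derives (2) for any gauge satisfying (5). Every point of $(0,\infty)^2$ is the value of $(a,b)$ for some pair, so (2) determines $N$. ∎

### B. Proof of Theorem 2

By (4), once the two formulas are proved, both functionals satisfy (5) with gauge $N$. The formulas are trivial for $P=Q$, so assume $P\ne Q$.

*1) The functional $F^-$.* Write $z(p)=(H_\infty(p),\log(1+H(p)))$, and let $W$ be any channel. From $PW\le e^aQW$ we get $H_\infty(QW)\le H_\infty(PW)+a$. From $PW\ge e^{-b}QW$ and the concavity and nonnegativity of $H$, we get $H(QW)\le e^bH(PW)$. Thus $z(QW)\le z(PW)+(a,b)$ coordinatewise, and

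$$F^-(PW)-F^-(QW)=N(z(QW))-N(z(PW))\le N(a,b).$$

For the reverse inequality we use the shattering channels of [12], [6] at two different scales. Take $x^+,x^-$ as in Lemma 1, and let $r\to\infty$. Let $W$ send each $x$ uniformly to its own set of $m_x$ letters, where

$$m_{x^+}=\lceil e^{ra}\rceil,\qquad m_{x^-}=\lceil\exp(e^{rb})\rceil,\qquad m_x=m_{x^+}^2\ \text{ otherwise}.$$

For large $r$, the most likely outputs under both laws come from $x^+$. Hence $H_\infty(PW)=ra+O(1)$ and $H_\infty(QW)=H_\infty(PW)+a$. Also

$$H(PW)=P(x^-)e^{rb}+O(r),\qquad H(QW)=Q(x^-)e^{rb}+O(r).$$

It follows that

$$z(PW)=r(a,b)+O(1),\qquad z(QW)-z(PW)\to(a,b).$$

Choose $\xi_r\in K_N$ with $\langle\xi_r,z(PW)\rangle=N(z(PW))$. Since $K_N$ is bounded,

$$N(z(QW))-N(z(PW))\ge\langle\xi_r,(a,b)\rangle+o(1)=N\big(z(PW)/r\big)+o(1)\longrightarrow N(a,b).$$

*2) The functional $F^+$.* We first show that each $h_\lambda$, and hence $L_N$, satisfies (8). A channel cannot decrease $\sigma$ or increase $a$ or $b$. It therefore shrinks $\mathcal E$, which proves data processing.

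We will use the following fact. If $T$ is a distribution with $T\le e^{s'}Q$ and $T\le e^{t'}P$, then $\sigma_{P,Q}(s,t)\ge\min\{e^{s-s'},e^{t-t'}\}$. Consequently,

$$\text{no point of }\mathcal E(P,Q)\text{ has both }s>s'\text{ and }t>t'.\tag{15}$$

For the triangle inequality, let $(s,t)\in\mathcal E(P,R)$, and put $s'=D_\infty(Q\|R)$ and $t'=D_\infty(Q\|P)$. Note that $\lambda s'\le h_\lambda(Q\|R)$ and $(1-\lambda)t'\le h_\lambda(P\|Q)$. Applying (15) to $(P,R)$ with $T=Q$ leaves three cases.

- If $s\le s'$ and $t\le t'$, then $\lambda s+(1-\lambda)t\le\lambda s'+(1-\lambda)t'$.
- If $s\le s'$ and $t>t'$, then $\sigma_{Q,R}(s,t-t')\le\sigma_{P,R}(s,t)\le1$ and $t-t'\le D_\infty(R\|Q)$. So $(s,t-t')\in\mathcal E(Q,R)$.
- If $s>s'$ and $t\le t'$, then symmetrically $(s-s',t)\in\mathcal E(P,Q)$.

In each case $\lambda s+(1-\lambda)t\le h_\lambda(P\|Q)+h_\lambda(Q\|R)$, as required.

The laws $PW$ and $QW$ have the same support. So (8) for $L_N$ gives

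$$F^+(PW)-F^+(QW)\le L_N(PW\|QW)\le L_N(P\|Q).$$

For the reverse inequality we use the standard embedding into a uniform distribution (see [14]). Let $R$ be a rational distribution with the same support as $Q$ and common denominator $M$. Let $W$ split each $x$ uniformly into $MR(x)$ letters. Then $RW$ is uniform. Since $W$ can be undone by a channel, it preserves $L_N$. Thus

$$F^+(PW)-F^+(QW)=L_N(P\|R)-L_N(Q\|R)\ge L_N(P\|Q)-L_N(R\|Q)-L_N(Q\|R).$$

By (4), the last two terms vanish as $R\to Q$. ∎

### C. Proofs of Corollaries 1 and 2

Let $P=\prod_iP_i$, $Q=\prod_iQ_i$, $A=\sum_ia_i$ and $B=\sum_ib_i$. We bound $L_N(P\|Q)$. Factors with $P_i=Q_i$ do not affect $\mathcal E(P,Q)$, so discard them. Order the rest so that $a_i/b_i$ is nondecreasing. Put $s_k=\sum_{i\le k}a_i$ and $t_k=\sum_{i>k}b_i$.

The distribution $\prod_{i\le k}P_i\times\prod_{i>k}Q_i$ is at most $e^{s_k}Q$ and at most $e^{t_k}P$. Let $(s,t)\in\mathcal E(P,Q)$ with $s_k<s\le s_{k+1}$. Then (15) gives $t\le t_k$, so

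$$\lambda s+(1-\lambda)t\le\lambda s_k+(1-\lambda)t_k+M.$$

If $s=0$, the same bound holds with $k=0$.

The increments of $k\mapsto\lambda s_k+(1-\lambda)t_k$ are $\lambda a_k-(1-\lambda)b_k$. By the ordering, their sign can change only from negative to positive. The maximum is therefore at an endpoint, and $h_\lambda(P\|Q)\le\max\{\lambda A,(1-\lambda)B\}+M$. Integrating and applying (5) gives

$$0\le D_F(P\|Q)-N(A,B)\le|\nu|M+\eta nM+C.$$

Since $\eta$ is arbitrary, Corollary 1 follows.

For Corollary 2, if $\mathbb D=D_F$ then $F$ is proper and

$$\mathbb D(P\|Q)=2^{-k}D_F(P^{2^k}\|Q^{2^k})\longrightarrow N(a,b).$$

The converse is Theorem 2. ∎

### D. Proof of Theorem 3

A Markov chain $U-X^n-Y^n$ is specified by a channel on $X^n$. Corollary 1 therefore gives, uniformly in $y^n$,

$$\sup_U\,[F(P_{U|Y^n=y^n})-F(P_U)]=G(y^n)+o(n),\qquad G(y^n)=N\Big(\sum_ia_{y_i},\sum_ib_{y_i}\Big).$$

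By subadditivity, $G(y^n)\le n\max_yN(a_y,b_y)$, with equality for a suitable constant sequence. This proves (7).

Let $\Lambda$ be the right side of (6), and let $Z_n=\sum_{y^n}P_Y^n(y^n)e^{G(y^n)}$. Using one fixed element of $K_N$ in (3) gives $Z_n\ge e^{n\Lambda}$. On each type class, a single element of $K_N$ attains the maximum in (3), so that class contributes at most $e^{n\Lambda}$. Hence $Z_n\le(n+1)^{|\mathcal Y|}e^{n\Lambda}$, which proves (6). ∎

## Appendix A. Representation of Gauges

The function $\theta\mapsto N(1-\theta,\theta)$ is convex and Lipschitz. Its second derivative is therefore a finite measure $\nu^\circ$ on $(0,1)$. For $\lambda\in(0,1)$, the second derivative of $\theta\mapsto\max\{\lambda(1-\theta),(1-\lambda)\theta\}$ is the unit mass at $\lambda$. So $N(a,b)=N^\circ(a,b)+ca+c'b$, where $N^\circ$ is the integral in (3) taken against $\nu^\circ$.

As $b\downarrow0$, we have $0\le N^\circ(1,b)-N^\circ(1,0)\le b\,\nu^\circ((0,b))=o(b)$. Monotonicity of $N$ then forces $c'\ge0$, and symmetrically $c\ge0$. Take $\nu=\nu^\circ+c\delta_1+c'\delta_0$. The same computation recovers any representing measure from $N$, which gives uniqueness.

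For the second formula in (3), fix $(a,b)$ and let $J=\{\lambda:\lambda a\ge(1-\lambda)b\}$. The point $\big(\int_J\lambda\,d\nu,\int_{J^c}(1-\lambda)\,d\nu\big)$ lies in $K_N$ and attains $N(a,b)$.

## Appendix B. Proof of Proposition 1

(a) The function $\omega$ is subadditive, and $H_\infty(QW)\le H_\infty(PW)+a$. Hence $D_F(P\|Q)\le\omega(a)$, and the gauge is $0$ by (2). Now take $P=(\frac12,\frac12)$ and $Q=(\epsilon,1-\epsilon)$ with $\epsilon<\frac12$. Splitting the second letter into sufficiently many parts gives $D_F(P\|Q)\ge\omega(\log\frac1\epsilon)-\omega(\log2)$. Here $a+b=\log\frac{1-\epsilon}\epsilon\le\log\frac1\epsilon$.

(b) Bounding each entry of $QW$ by its maximum gives

$$D_\alpha(P\|Q)\ge D_\alpha(PW\|QW)\ge H_\infty(QW)-H_\alpha(PW).$$

Conversely, split each $x$ uniformly into $\lceil MQ(x)\rceil$ letters. Then $H_\infty(QW)\ge\log M$, and

$$\log M-H_\alpha(PW)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha\Big(\frac{\lceil MQ(x)\rceil}M\Big)^{1-\alpha}.$$

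This tends to $D_\alpha(P\|Q)$ as $M\to\infty$. ∎

## Appendix C. Quantum States

Let $d$ be finite and nonnegative on pairs of finite-dimensional density operators with a common support. Suppose that $d(\rho\|\rho)=0$ and that (8) holds for quantum channels. Let $N$ be the gauge of its restriction to classical pairs (Remark 1). For $\rho\ne\tau$, let $a,b$ be the least numbers with $e^{-b}\tau\le\rho\le e^a\tau$. Then

$$\lim_{n\to\infty}\frac1n\,d(\rho^{\otimes n}\|\tau^{\otimes n})=N(a,b).$$

For the upper bound, use the channel that prepares the states proportional to $\rho-e^{-b}\tau$ and $e^a\tau-\rho$, a reverse test in the sense of [21]. It produces $(\rho,\tau)$ from the binary classical pair with likelihood ratios $e^a$ and $e^{-b}$.

For the lower bound, take unit vectors in the support on which the two operator inequalities are tight. Measure with half of each of the two rank-one projectors, together with the remainder. The outcome laws form a classical pair with the same $(a,b)$.

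Both classical pairs have rate $N(a,b)$ by Corollary 1 and Remark 1, and data processing places $d(\rho^{\otimes n}\|\tau^{\otimes n})$ between their $n$-fold divergences. ∎

## References

[1] A. Rényi, "On measures of entropy and information," *Proc. 4th Berkeley Symp.*, 1961.

[2] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, 2014.

[3] O. Shayevitz, "On Rényi measures and hypothesis testing," *Proc. ISIT*, 2011.

[4] V. Anantharam, "A variational characterization of Rényi divergences," arXiv:1701.07796.

[5] J. Birrell, P. Dupuis, M. A. Katsoulakis, L. Rey-Bellet and J. Wang, "Variational representations and neural network estimation of Rényi divergences," arXiv:2007.03814.

[6] G. R. Kurri, O. Kosut and L. Sankar, "A variational formula for infinity-Rényi divergence with applications to information leakage," *Proc. ISIT*, 2022, arXiv:2202.06040.

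[7] G. R. Kurri, L. Sankar and O. Kosut, "An operational approach to information leakage via generalized gain functions," arXiv:2209.13862.

[8] X. Mu, L. Pomatto, P. Strack and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, 2021.

[9] E. Kohlberg and J. W. Pratt, "The contraction mapping approach to the Perron–Frobenius theory: Why Hilbert's metric?" *Math. Oper. Res.*, 1982.

[10] N. N. Chentsov, *Statistical Decision Rules and Optimal Inference*, AMS, 1982.

[11] B. Regula, "Trace distance as the unique extension of total variation distance," arXiv:2612.00150.

[12] I. Issa, A. B. Wagner and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[13] J. Pickands, "Multivariate extreme value distributions," *Bull. Int. Statist. Inst.*, 1981.

[14] G. Gour and M. Tomamichel, "Entropy and relative entropy from information-theoretic principles," *IEEE Trans. Inf. Theory*, 2021.

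[15] S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund, "Pointwise maximal leakage," arXiv:2205.04935.

[16] S. Saeidian, L. Grosse, P. Sadeghi, M. Skoglund and T. J. Oechtering, "Information density bounds for privacy," arXiv:2407.01167.

[17] O. Binette, "A note on reverse Pinsker inequalities," arXiv:1805.05135.

[18] R. Duan, Y. Feng, X. Li and M. Ying, "Multiple-copy entanglement transformation and entanglement catalysis," *Phys. Rev. A*, 2005.

[19] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[20] J. Dong, A. Roth and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, 2022.

[21] K. Matsumoto, "A new quantum version of $f$-divergence," arXiv:1311.4722.
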